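# The exponent 5/6 for a full-Newton step infeasible interior-point method on triangular linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheirfam and Haghighi analyzed a full-Newton step infeasible interior-point method for $P_*(\kappa)$ linear complementarity problems with the fixed barrier update $\theta=1/(33n(1+2\kappa)^3)$. They tested it on Murty's triangular matrix and Fathi's symmetric matrix. Under their assumptions on the starting point, we determine how far the order in $n$ can be improved for matrices of these two kinds. For nonsingular triangular $P_*(\kappa)$-matrices and fixed $\kappa$, the largest fixed update that always succeeds has order exactly $n^{-5/6}$, and rescalings of Murty's matrix are worst cases. For symmetric positive definite matrices the order remains $n^{-1}$. On the two unscaled test matrices, an update of order $n^{-1/2}$ succeeds for every right-hand side. For Murty's matrix we give a matching example: if $n2^{-n}\le\epsilon\le1/n$, every polygonal trajectory that reaches an $\epsilon$-solution within a fixed two-sided neighborhood of the infeasible central path has $\Omega(\sqrt n\log(n/\epsilon))$ segments.

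**Keywords:** Linear complementarity problem, Full-Newton step, Infeasible interior-point method, Triangular matrix, Lower bound

**AMS Subject classification:** 90C51, 90C33

## 1. Introduction

The interior-point methods that grew out of Karmarkar's algorithm [6] were carried over to linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices by Kojima et al. [8]. From a well-centered feasible point, they reduce the gap by a constant factor in $O((1+\kappa)\sqrt n)$ iterations. Ma, Végh and Vladu [11] recently obtained the alternative bound $O(n^{9/8}\sqrt{1+\kappa})$.

For infeasible interior-point methods (IIPMs), such as those of Zhang [18] and Potra and Sheng [14], the general bounds are at least linear in $n$. Roos [15] introduced an IIPM for linear optimization with full Newton steps and a fixed barrier update $\theta$ of order $1/n$. He also made a conjecture that would have allowed the order $1/\sqrt n$, which Gu and Roos [5] disproved. Variants based on kernel functions were given by Liu et al. [10] and Zhang et al. [17]. Kheirfam and Haghighi [7] treated $P_*(\kappa)$-LCPs with a trigonometric kernel function and $\theta=1/(33n(1+2\kappa)^3)$. The best order reported for such methods is $1/(n(1+\kappa)^2)$; see Lee and Yun [9].

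Lower bounds have been obtained from specially designed linear programs. Todd and Ye [16] proved a bound of order $n^{1/3}$ for long-step methods. Deza et al. [3] bent the central path with redundant Klee–Minty cubes, and Mut and Terlaky [13] used such cubes to force $n^{1/2-\eta}$ predictor-corrector iterations for any $\eta>0$. Allamigeon et al. [1] bounded from below the number of segments of every polygonal curve near the central path.

The present work starts from the two matrices on which the method of [7] was tested:

$$
M_1=\begin{bmatrix}1&2&\cdots&2\\0&1&\cdots&2\\ \vdots&&\ddots&\vdots\\0&0&\cdots&1\end{bmatrix},\qquad M_2=M_1^TM_1 .
$$

They are due to Murty [12] and Fathi [4], who used them to show that pivoting methods can take exponentially many steps. We ask how large $\theta$ may be for these matrices and for the triangular and symmetric classes they represent, keeping the assumptions of [7] on the starting point.

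Our main result is that, for nonsingular triangular $P_*(\kappa)$-matrices and fixed $\kappa$, the answer has order $n^{-5/6}$. To our knowledge, no class of matrices was known for which the exact order lies strictly between the one Roos proved and the one he conjectured. A triangular LCP can be solved by back substitution, so the result concerns the behavior of the method rather than the cheapest way to solve such problems.

The exponent arises from two competing estimates. If the infeasibility is shared equally by $m$ coordinates, the usual argument bounds the scaled step by $O(\theta n/\sqrt m)$. Triangularity gives the second bound $O(\theta m\sqrt n)$. The two agree at $m=n^{1/3}$, and a rescaling of $M_1$ attains both.

Sect. 2 recalls the algorithm. Sect. 3 proves that the larger updates succeed, and Sect. 4 constructs problems on which still larger fixed updates fail. Sect. 5 gives a lower bound on $M_1$ that also covers adaptive updates. Sect. 6 collects the results and the remaining questions.

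## 2. Full-Newton Step IIPM

Operations and inequalities on vectors are componentwise, $e$ is the all-one vector, $e_j$ is a unit vector, and $\|\cdot\|$ is the Euclidean norm. The LCP asks for $x,s\in R^n$ with

$$
s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}
$$

The matrix $M$ is a $P_*(\kappa)$-matrix if $u^TMu\ge-4\kappa\sum_i\max\{u_i(Mu)_i,0\}$ for all $u$. We put $K:=1+4\kappa$ and $h:=1+2\kappa$. The definition gives

$$
p\ge0,\quad u\,(Mu)\le p\quad\Longrightarrow\quad e^T\big(p-u\,(Mu)\big)\le K\,e^Tp. \tag{2}
$$

For $x,s>0$, the choice $p=(su+xMu)^2/(4xs)$ yields the familiar inequality

$$
\Big\|\frac{su-xMu}{\sqrt{xs}}\Big\|\le\sqrt K\,\Big\|\frac{su+xMu}{\sqrt{xs}}\Big\|. \tag{3}
$$

Both $M_1$ and $M_2$ are $P$-matrices, i.e., their principal minors are positive. Both are $P_*(0)$-matrices, since $u^TM_1u=(e^Tu)^2$ and $M_2$ is positive definite.

The method starts from $(x^0,s^0)=(\rho_pe,\rho_de)>0$, with $\mu^0=\rho_p\rho_d$ and $r^0=s^0-Mx^0-q$. Assumption (8) of [7] consists of two parts:

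- **(A1)** $x^*\le x^0$ and $s^*\le s^0$ for some solution $(x^*,s^*)$ of (1);
- **(A2)** $|Mx^0|\le s^0$ and $|q|\le s^0$.

For $0<\nu\le1$ and $\mu=\nu\mu^0$, the perturbed problem has the constraint

$$
s=Mx+q+\nu r^0. \tag{4}
$$

Under (A1), there is a unique positive pair $(\hat x,\hat s)$ satisfying (4) and $\hat x\hat s=\mu e$ [7, Sect. 3]. We call it the center. Proximity to it is measured by $\delta=\frac12\|v^{-1}-v\|$, where $v=\sqrt{xs/\mu}$. A nonnegative pair is an $\epsilon$-solution if $x^Ts\le\epsilon$ and $\|s-Mx-q\|\le\epsilon$.

### 2.1. The Feasibility Step

The kernel function of [7] is

$$
\psi(t)=\frac{t^2-1}{2}+\frac4\pi\cot\frac{\pi t}{1+t},
$$

and the feasibility step solves

$$
M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{5}
$$

A centering step solves the same system with right-hand sides $0$ and $\mu e-xs$. Put $d_x=v\Delta x/x$, $d_s=v\Delta s/s$ and $g(t)=t^2-t\psi'(t)$. The pair $(x^f,s^f)$ obtained by a full feasibility step satisfies

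$$
x^fs^f=\mu\big(g(v)+d_xd_s\big). \tag{6}
$$

We need the following known facts.

**Lemma 1.** (Lemmas 2, 4, 6 and 7 in [7])

(i) *For $t>0$, one has $0\le g(t)-1\le\frac12|t-t^{-1}|$.*

(ii) *If $g(v)+d_xd_s>0$, then $x^f,s^f>0$.*

(iii) *If $2h\delta^2<1$, a full centering step gives a positive pair with proximity at most $h\delta^2/\sqrt{1-2h\delta^2}$.*

### 2.2. Algorithm

As in [7], the threshold is $\tau=1/(16h)$.

> **Algorithm 1** ([7])
>
> Input: $\epsilon>0$ and $0<\theta<1$.
>
> Set $(x,s):=(x^0,s^0)$, $\mu:=\mu^0$ and $\nu:=1$. While $\max\{x^Ts,\nu\|r^0\|\}>\epsilon$:
> 1. take a full feasibility step;
> 2. multiply $\mu$ and $\nu$ by $1-\theta$;
> 3. while $\delta>\tau$, take a full centering step.

A run *succeeds* if all its iterates are positive and every centering loop ends. Otherwise it *fails*.

For a positive diagonal matrix $D$, the map $(x,s)\mapsto(D^{-1}x,Ds)$ carries the steps for $(M,q)$ to those for $(DMD,Dq)$. It preserves $\kappa$, $v$, (A1) and (A2). When rescaling in a proof, we therefore allow any positive start with $x^0s^0=\mu^0e$. Lemmas 2–8 hold for such starts.

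## 3. Analysis of the Algorithm

We assume (A1) throughout this section. A positive pair $(x,s)$ is called *regular* if it satisfies (4) and $\delta\le\tau$. Each main iteration begins at such a pair, unless the run has already failed. Since $\psi'(t)=t-t^{-1}-(g(t)-1)/t$, Lemma 1(i) shows that a regular pair satisfies

$$
\frac78\le v_i^2\le\frac87,\qquad \|g(v)-e\|\le\frac1{16h},\qquad \|\psi'(v)\|\le\frac1{5h}. \tag{7}
$$

### 3.1. The Effect of the Residual

For $r\in R^n$, let $f(r)$ be the unique solution of

$$
M(xf)+sf=r,
$$

and put $\Lambda:=\|vf(\nu r^0)\|$. The quantity $\Lambda$ is invariant under the scaling above. By linearity and (3), the scaled feasibility step splits as

$$
\begin{gathered}
d_x=d_x'+\theta vf(\nu r^0),\qquad d_s=d_s'-\theta vf(\nu r^0),\\
d_x'+d_s'=-\psi'(v),\qquad \|d_x'-d_s'\|\le\sqrt K\,\|\psi'(v)\|.
\end{gathered} \tag{8}
$$

We assume that the start is not already an $\epsilon$-solution, and write

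$$
L_\epsilon:=\log\frac{2\max\{(x^0)^Ts^0,\|r^0\|\}}{\epsilon}.
$$

**Lemma 2.** *Suppose that $\theta\sqrt n\le1/(8h)$, and that $\theta\Lambda\le1/(8\sqrt h)$ at every regular pair. Then the run succeeds and takes at most $2\lceil L_\epsilon/\theta\rceil$ Newton steps.*

*Proof.* By (7), (8) and $K\le2h$, we have $\|d_x+d_s\|\le0.2/h$ and $\|d_x-d_s\|\le0.54/\sqrt h$. Hence

$$
\|d_xd_s\|\le\tfrac14\big(\|d_x+d_s\|^2+\|d_x-d_s\|^2\big)\le\frac1{12h}.
$$

By Lemma 1(i) and (ii), the new pair is positive. From (6) we get

$$
\Big\|\frac{x^fs^f}{(1-\theta)\mu}-e\Big\|\le\frac87\Big(\frac1{16h}+\frac1{12h}+\theta\sqrt n\Big)\le\frac1{3h}.
$$

Thus $\delta\le0.21/h$ after the update, and by Lemma 1(iii) one centering step restores $\delta\le\tau$. Finally, a regular pair has $x^Ts\le\frac87\nu(x^0)^Ts^0$, so $\lceil L_\epsilon/\theta\rceil$ main iterations suffice. □

**Lemma 3.** *A regular pair satisfies*

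$$
\tfrac23\hat x\le x\le\tfrac32\hat x,\qquad \tfrac23\hat s\le s\le\tfrac32\hat s. \tag{9}
$$

*Proof.* Let $\alpha=\sqrt{x/\hat x}$ and $\beta=\sqrt{s/\hat s}$, so that $\alpha\beta=v$. We have $s-\hat s=M(x-\hat x)$ and

$$
(x-\hat x)(s-\hat s)=\mu\big((e-v)^2-(\alpha-\beta)^2\big).
$$

By (2), $\|\alpha-\beta\|\le\sqrt K\|e-v\|\le2\sqrt K\tau\le\frac18$. The number $\sqrt{v_i}$ lies between $\alpha_i$ and $\beta_i$, and in $[0.96,1.04]$. Hence $\alpha_i,\beta_i\in[0.83,1.17]$, which gives (9). □

The next two lemmas are standard estimates for IIPMs (cf. [15, 18]). Define

$$
\bar x=\nu x^0+(1-\nu)x^*,\quad \bar s=\nu s^0+(1-\nu)s^*,\quad b=\nu(x^0-x^*),\quad c=\nu(s^0-s^*).
$$

From (A1) and $x^*s^*=0$ it follows that

$$
\begin{gathered}
s-\bar s=M(x-\bar x),\qquad \nu r^0=c-Mb,\\
0\le b\le\bar x,\qquad 0\le c\le\bar s,\qquad \bar x\bar s\le\mu e.
\end{gathered} \tag{10}
$$

**Lemma 4.** *At a regular pair, $s^Tb+x^Tc\le\frac{15}7Kn\mu$.*

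*Proof.* Apply (2) with $u=x-\bar x$ and $p=xs+\bar x\bar s\le\frac{15}7\mu e$. Here $p-u(Mu)=s\bar x+x\bar s\ge sb+xc$. □

**Lemma 5.** *At a regular pair, all $b',c'\in R^n$ satisfy*

$$
\|vf(c'-Mb')\|\le\sqrt{\frac{8K}7}\;\frac{\big\|\,s|b'|+x|c'|\,\big\|}{\mu}.
$$

*Proof.* Let $f=f(c'-Mb')$ and $u=xf+b'$, so that $Mu=c'-sf$. Then

$$
su+xMu=sb'+xc',\qquad su-xMu=2xsf+sb'-xc'.
$$

By (3), $2\|\sqrt{xs}\,f\|\le(\sqrt K+1)\|(s|b'|+x|c'|)/\sqrt{xs}\|$. The claim follows from (7). □

For $\kappa=0$, Lemmas 4 and 5 give $\Lambda\le2.5n$, so every $\theta\le1/(20n)$ succeeds. This is the order obtained in [7].

### 3.2. Upper Bound for $\Lambda$: Triangular Matrices

Let $M$ be a nonsingular triangular $P_*(\kappa)$-matrix. Its diagonal is positive. After scaling, and reversing the indices if necessary, we may assume that $M$ is upper triangular with unit diagonal. Fix a regular pair and put $H:=2\sqrt{8Kn\mu/7}$.

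**Lemma 6.** *For every $j$, one has $b_j\le x_j+H$ and $c_j\le s_j+H$.*

*Proof.* Let $u=x-\bar x$ and $w=Mu=s-\bar s$. Considering the signs of $u_i$ and $w_i$, we see that

$$
u_iw_i\le\max\{x_is_i,\bar x_i\bar s_i\}\le\tfrac87\mu.
$$

Put $\ell=w_j-u_j=\sum_{i>j}M_{ji}u_i$, and consider

$$
u'=(0,\dots,0,-\ell/2,u_{j+1},\dots,u_n)^T.
$$

The product $u'_i(Mu')_i$ equals $0$ for $i<j$, $-\ell^2/4$ for $i=j$, and $u_iw_i$ for $i>j$. Apply (2) with $p_i=0$ for $i\le j$ and $p_i=\frac87\mu$ for $i>j$. This gives $\ell^2\le\frac{32}7K(n-1)\mu$. Consequently

$$
(w_j-u_j)^2\le H^2,\qquad (w_j+u_j)^2=\ell^2+4u_jw_j\le H^2.
$$

Thus $|u_j|,|w_j|\le H$, and (10) gives the result. □

**Lemma 7.** *For every $j$, one has $\|vf(c_je_j-b_jMe_j)\|\le3K\sqrt{8n/7}$.*

*Proof.* Let $f=f(c_je_j-b_jMe_j)$ and $y=x_j+s_j$. Back substitution gives $f_i=0$ for $i>j$ and $f_j=(c_j-b_j)/y$. For $u=xf+b_je_j$ we have $Mu=c_je_j-sf$. Hence

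$$
u_i(Mu)_i=-x_is_if_i^2\quad(i\ne j),\qquad u_j=(Mu)_j=\frac{s_jb_j+x_jc_j}{y}.
$$

Applying (2) with $p=u_j^2e_j$, we obtain

$$
\mu\|vf\|^2\le K\frac{(s_jb_j+x_jc_j)^2}{y^2}+\frac{x_js_j(c_j-b_j)^2}{y^2}\le K\,\frac{s_jb_j^2+x_jc_j^2}{y}.
$$

By Lemma 6, the last fraction is at most

$$
x_js_j+\frac{4Hx_js_j}{y}+H^2\le\big(\sqrt{x_js_j}+H\big)^2\le\tfrac94H^2.
$$

This proves the lemma. □

**Lemma 8.** *One has $\Lambda\le6K^{4/3}n^{5/6}$.*

*Proof.* Put $Q=Kn$ and $a=(sb+xc)/\mu\ge0$. By Lemma 4, $e^Ta\le\frac{15}7Q$. For $J=\{j:a_j>\frac{15}7Q^{2/3}\}$ we therefore have

$$
|J|\le Q^{1/3},\qquad \sum_{j\notin J}a_j^2\le\Big(\frac{15}7\Big)^2Q^{5/3}.
$$

Write $\nu r^0=\sum_j(c_je_j-b_jMe_j)$. Apply Lemma 7 to each term with $j\in J$, and Lemma 5 to the sum of the others. Since $f$ is linear,

$$
\Lambda\le\sqrt{\frac{8K}7}\Big(3Q^{1/2}Q^{1/3}+\frac{15}7Q^{5/6}\Big)\le6\sqrt K\,Q^{5/6}.\qquad\square
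$$

Lemmas 2 and 8 give the first half of the main result.

**Theorem 1.** *Let $M$ be a nonsingular triangular $P_*(\kappa)$-matrix, and let (A1) hold. If*

$$
\theta\le\frac1{48(1+4\kappa)^{11/6}\,n^{5/6}},
$$

*then Algorithm 1 succeeds and finds an $\epsilon$-solution within $2\lceil L_\epsilon/\theta\rceil$ Newton steps.*

### 3.3. Upper Bound for $\Lambda$: The Two Test Matrices

For $u\in R^n$, put $z=u+Mu$. If $M=M_1$, then $z_i=2\sum_{j\ge i}u_j$, so

$$
z_i-z_{i+1}=2u_i,\qquad z_{n+1}:=0. \tag{11}
$$

If $M=M_2$, then $z_i=\sum_j(4\min\{i,j\}-2)u_j$, so

$$
2z_i-z_{i-1}-z_{i+1}=4u_i,\qquad z_0:=-z_1,\quad z_{n+1}:=z_n. \tag{12}
$$

These recurrences lead to a maximum principle.

**Lemma 9.** *Let $M\in\{M_1,M_2\}$ and $(x^0,s^0)=(\rho_pe,\rho_de)$. Then every center satisfies $\hat x\le2\rho_pe$.*

*Proof.* Let $u=\hat x-\bar x\ge-\rho_pe$, $w=Mu=\hat s-\bar s$ and $z=u+w$. Since $\hat x\hat s\ge\bar x\bar s$, the inequality $u_i<0$ implies $w_i>0$, and hence $z_i>-\rho_p$.

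Suppose that $\min_{1\le i\le n}z_i<-\rho_p$. Then $u_i\ge0$ at every minimizing index. The last such index contradicts (11) if $M=M_1$, and the first contradicts (12) if $M=M_2$. Thus $z\ge-\rho_pe$.

Now let $\hat x_i>\rho_p$. Then $\hat s_i<\nu\rho_d\le\bar s_i$, so $z_i<u_i$. For $M_1$, equation (11) gives $2u_i<u_i+\rho_p$. For $M_2$, equation (12) gives $4u_i<2u_i+2\rho_p$ if $i\ge2$, and $4u_1<3u_1+\rho_p$ if $i=1$. In each case $u_i<\rho_p$, and so $\hat x_i=\bar x_i+u_i\le2\rho_p$. □

By Lemmas 3 and 9, a regular pair has $x\le3\rho_pe$. Under (A2) we have $|r^0|\le3\rho_de$, so $x|\nu r^0|\le9\mu e$. Lemma 5 with $b'=0$ and $c'=\nu r^0$ then gives $\Lambda\le10\sqrt n$. Together with Lemma 2, this proves the next theorem.

**Theorem 2.** *Let $M\in\{M_1,M_2\}$, let $q$ be arbitrary, and let (A1) and (A2) hold. If $\kappa=0$ and $\theta\le1/(80\sqrt n)$, then Algorithm 1 succeeds and finds an $\epsilon$-solution within $2\lceil L_\epsilon/\theta\rceil$ Newton steps.*

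## 4. Limits on a Fixed Update

### 4.1. Prescribing a Center and a Residual

The following lemma turns one unfavorable point into a failing run from the standard start.

**Lemma 10.** *Let $A$ be a $P$-matrix in $P_*(0)$, and let $0<\theta<1$. Let $\hat x>0$ and $\hat s=\hat x^{-1}$, and let $(\tilde x,\tilde s)$ solve the LCP with matrix $A$ and right-hand side $\hat q=\hat s-A\hat x$. Let $0\le\tilde b\le\tilde x$ and $0\le\tilde c\le\tilde s$. Suppose that, with $f$ defined by $A$,*

$$
\theta\,\|f(\tilde c-A\tilde b)\|_\infty\ge\tfrac54\quad\text{for all }(x,s)\text{ satisfying (9)}. \tag{13}
$$

*Then there are an LCP with matrix $DAD$, where $D$ is positive diagonal, and a start $(\rho_pe,\rho_de)$ satisfying (A1), on which Algorithm 1 fails for all $\kappa\ge0$ and $\epsilon\le\frac12$. If $\tilde b=0$, then (A2) holds as well.*

*Proof.* Let $\nu=(1-\theta)^k$, where $k$ will be large. Since $\tilde b\tilde c=0$, we can define

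$$
x_i^0=\begin{cases}\tilde b_i/\nu,&\tilde b_i>0,\\ 1/\tilde c_i,&\tilde c_i>0,\\ \nu^{-1/3},&\text{otherwise},\end{cases}
\qquad s^0=(\nu x^0)^{-1},\qquad q=\frac{\hat q-\nu(s^0-Ax^0)}{1-\nu}.
$$

Then $\mu^0=1/\nu$ and $q+\nu r^0=\hat q$. Hence, after $k$ updates, $\mu=1$ and the center is $(\hat x,\hat s)$.

As $k\to\infty$, we have $\nu x^0\to\tilde b$ and $\nu s^0\to\tilde c$. Therefore

$$
q\to(\tilde s-\tilde c)-A(\tilde x-\tilde b),\qquad \nu r^0\to\tilde c-A\tilde b.
$$

An LCP with a $P$-matrix has a unique solution, which depends continuously on $q$ [2]. So $(x^*,s^*)\to(\tilde x-\tilde b,\tilde s-\tilde c)$.

Each $x_i^0$ tends to infinity unless $\tilde c_i>0$. In that case $x_i^0$ is a positive constant and $x_i^*\to0$. The same argument applies to $s_i^0$, with $\tilde b_i$ in place of $\tilde c_i$. Thus (A1) holds for large $k$. If $\tilde b=0$, then $Ax^0$ and $q$ are $O(\nu^{-1/3})$, while every $s_i^0$ is $\Omega(\nu^{-2/3})$, so (A2) holds for large $k$ too.

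Suppose that the run does not fail within its first $k$ main iterations. It cannot stop while $\mu\ge1$, because regular pairs then have $x^Ts\ge\frac78$. So it starts a feasibility step at a pair with $\mu=1$ and $\delta\le\frac1{16}$. As $A\in P_*(0)$, relations (7), (8) and (9) hold there with $K=h=1$. In particular, $|d'_{x,i}|/v_i$ and $|d'_{s,i}|/v_i$ are less than $0.22$.

The box (9) is compact, so for large $k$ condition (13) gives $\theta|f_i(\nu r^0)|>1.22$ for some $i$. By (8), either $\Delta x_i/x_i$ or $\Delta s_i/s_i$ is less than $-1$, and the run fails.

Finally, scaling by $D=\operatorname{diag}(x^0)$ turns the start into $(e,\nu^{-1}e)$. □

### 4.2. Triangular Matrices

Let $n\ge125$, $m=\lfloor n^{1/3}/5\rfloor$ and $T=\sqrt{n-m-2}$. Then

$$
m\ge\frac{n^{1/3}}{10},\qquad 8m^{3/2}\le\frac45\sqrt n\le T. \tag{14}
$$

We take $A=M_1$ and

$$
\hat x_i=\begin{cases}1,&i=1\text{ or }i=m+2,\\ 3\sqrt m,&2\le i\le m+1,\\ \sqrt{n-i+1}-\sqrt{n-i},&i\ge m+3.\end{cases}
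$$

Let $\tilde b=0$. Let $\tilde c_i=T$ for even $i\le m+1$, and $\tilde c_i=0$ otherwise.

**Lemma 11.** *For these data, $\tilde c\le\tilde s$, and $\|f(\tilde c)\|_\infty\ge n^{5/6}/100$ throughout the box (9).*

*Proof.* For $i\ge m+3$ we have $(M_1\hat x)_i=\sqrt{n-i+1}+\sqrt{n-i}=\hat s_i$, so $\hat q_i=0$. Next, $\hat q_{m+2}=-2T$. For $i\le m+1$, (14) gives

$$
\hat q_i\ge-2\sum_{j\ge2}\hat x_j=-2(3m^{3/2}+1+T)\ge-3T.
$$

Hence $\tilde x=2Te_{m+2}$, and $\tilde s_i=4T+\hat q_i\ge T$ for $i\le m+1$. This proves the first claim.

Let $f=f(\tilde c)$, $u=xf$ and $z=u+M_1u$. Since $M_1u=\tilde c-sf$, we have $z_i=\tilde c_i+(x_i-s_i)f_i$. Together with (11), this gives

$$
f_i=\frac{\tilde c_i-z_{i+1}}{x_i+s_i},\qquad z_i=(1+\lambda_i)\tilde c_i-\lambda_iz_{i+1},\qquad\lambda_i:=\frac{x_i-s_i}{x_i+s_i}.
$$

Thus $z_i=0$ for $i\ge m+2$. For $2\le i\le m+1$, (9) gives $s_i/x_i\le1/(4m)$, and so $1-1/(2m)\le\lambda_i\le1$. Any product of distinct $\lambda_i$ from this range is at least $\frac12$. Because $\tilde c$ vanishes at odd indices, all contributions to $z_2$ have the same sign:

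$$
z_2=T\sum_{\substack{2\le j\le m+1\\ j\text{ even}}}(1+\lambda_j)\prod_{i=2}^{j-1}\lambda_i\ \ge\ T\cdot\frac m2\cdot\frac32\cdot\frac12 .
$$

Since $x_1+s_1\le3$, we obtain $|f_1|\ge mT/8\ge n^{5/6}/100$. □

The inequalities $125n^{-5/6}\le\theta<1$ force $n\ge125$. Lemmas 10 and 11 therefore give the second half of the main result.

**Theorem 3.** *Let $125\,n^{-5/6}\le\theta<1$. There are an LCP with matrix $DM_1D$, where $D$ is positive diagonal, and a start satisfying (A1) and (A2), on which Algorithm 1 fails for all $\kappa\ge0$ and $\epsilon\le\frac12$.*

*Consequently, for each fixed $\kappa$, the supremum of the updates that succeed on all nonsingular triangular $P_*(\kappa)$-LCPs under (A1) and (A2) is $\Theta(n^{-5/6})$.*

### 4.3. Symmetric Matrices

Symmetry allows no comparable gain. The following example is in the spirit of [5], but it uses the second test matrix.

Let $n\ge250$ and $A=M_2$. Put $\hat s_1=\hat s_3=1/32$, $\hat s_i=1/n$ for even $i$, and $\hat s_i=1/n^2$ for odd $i\ge5$. Let $\hat x=\hat s^{-1}$, $\tilde b=\frac n2e_1$ and $\tilde c=0$.

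**Lemma 12.** *For these data, $\tilde b\le\tilde x$, and $\|f(-M_2\tilde b)\|_\infty\ge n/200$ throughout the box (9).*

*Proof.* Since $(M_1^{-1})_{ij}=(-1)^{i+j}(M_1)_{ij}$, we have $(M_2^{-1})_{ij}=(-1)^{i+j}G_{ij}$, where

$$
G_{ii}=4(n-i)+1,\qquad G_{ij}=4(n-\max\{i,j\})+2\quad(i\ne j).
$$

Thus $u=M_2^{-1}\hat s$ has entries $u_i=(-1)^i(E_i-O_i)$, where $E_i$ and $O_i$ are the sums of $G_{ij}\hat s_j$ over even and odd $j$. The sum of $4(n-j)+2$ over even $j\le n$ is $n(n-1)$. Hence

$$
0\le E_i\le E_1=n-1,\qquad E_3=n-1-\frac4n,\qquad 0\le O_i\le\frac n4+4.
$$

It follows that $u_1,u_3\le-n/2$ and $u\le\hat x$. Therefore $(\tilde x,\tilde s)=(\hat x-u,0)$, and $\tilde x_1\ge n/2$.

The vector $f=f(-M_2\tilde b)$ satisfies $xf+\tilde b=-M_2^{-1}(sf)$. The first row of $M_2^{-1}$ minus its third row is $(7,-4,1,0,\dots,0)$. Using (9), we get

$$
\frac n2\le(x_1+x_3+7s_1+4s_2+s_3)\|f\|_\infty\le97\,\|f\|_\infty.\qquad\square
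$$

Interchanging $x$ and $s$ gives the same example for $A=M_2^{-1}$, with $\tilde b=0$ and $\tilde c=\frac n2e_1$. Lemma 10 applies to both versions.

**Theorem 4.** *Let $250/n\le\theta<1$ and $\epsilon\le\frac12$. Algorithm 1 fails on some LCP with matrix $DM_2D$ from a start satisfying (A1). It also fails on some LCP with matrix $DM_2^{-1}D$ from a start satisfying (A1) and (A2). In each case $D$ is positive diagonal.*

**Remark 1.** Lemma 10 uses the kernel function only through the bound on $\|\psi'(v)\|$. For any other kernel with $\|\psi'(v)\|\le B$ whenever $\delta\le\frac1{16}$, the failures in Theorems 3 and 4 occur with the constants 125 and 250 multiplied by $1+B$. Every fixed $C^2$ kernel with $\psi'(1)=0$ has such a $B$ independent of $n$.

## 5. A Limit on Adaptive Updates

We now show that on $M_1$ the order in Theorem 2 cannot be improved by any method whose steps stay near the centers. For $\Gamma\ge1$, define

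$$
\mathcal N(\Gamma)=\big\{(x,s,\nu):\ x,s>0,\ \text{(4) holds},\ \Gamma^{-1}\mu e\le xs\le\Gamma\mu e\big\},\qquad\mu=\nu\mu^0.
$$

Joining the iterates of a method gives a polygonal curve in $(x,s,\nu)$-space.

For example, let Algorithm 1 choose any $\theta\le\frac12$ in each iteration, subject to $\delta\le\frac12$ at all iterates. In each step, $x^+/x+s^+/s$ equals $e+g(v)/v^2$ or $e+v^{-2}$, so no variable grows by more than a constant factor. Along a step, each product $x_is_i$ is at least the smaller of its two end values. The curve therefore lies in $\mathcal N(\Gamma)$ for an absolute constant $\Gamma$.

Let $M=M_1$ and $n\ge(64\Gamma)^2$. In this section $m=\lfloor n/2\rfloor$, and

$$
q_i=2^{\,i-m-1}-1\quad(i\le m),\qquad q_i=0\quad(i>m). \tag{15}
$$

Up to order and scale, the first part of $q$ is Murty's vector [12], and the doubling argument below is a continuous form of the mechanism in his example. The appended zeros drive this mechanism at each scale of $\mu$.

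The solution has $x^*=\frac12e_m$. Under (A1) and (A2) we thus have $\rho_p\ge\frac12$ and $|\nu r_i^0|\le3\mu/\rho_p\le6\mu$. Put

$$
Y_0=2\sum_{i>m}x_i,\qquad Y_j=s_{m+1-j}+x_{m+1-j},\qquad Z_j=s_{m+1-j}-x_{m+1-j}\quad(1\le j\le m).
$$

Row $m$ of (4) and the differences of consecutive rows give

$$
|Z_j-Y_{j-1}+2^{-j}|\le12\mu\qquad(1\le j\le m), \tag{16}
$$

while the last $n-m$ rows give

$$
\tfrac14Y_0^2=\sum_{i>m}x_i(s_i-\nu r_i^0). \tag{17}
$$

**Lemma 13.** *Assume (A1) and (A2), and let $l\ge1$ be an integer. Define the integer $k\ge2$ by $2^k\le\sqrt n/(16\Gamma)<2^{k+1}$, and suppose that $l+k+1\le m$. Let $I$ be a polygonal arc in $\mathcal N(\Gamma)$ along which $Y_0$ passes from $2^{-l}$ to $2^{-l-1}$ and stays between these values. Then $I$ has at least $2^{k-2}$ interior vertices.*

*Proof.* Put $\gamma=2^{-l-k-4}$. On $I$, equation (17) gives

$$
\tfrac14Y_0^2\ge\frac{n\mu}{2\Gamma}-3\mu\ge\frac{n\mu}{4\Gamma}.
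$$

Hence $\mu\le\Gamma\mu\le\gamma^2$. Since $0\le Y_j^2-Z_j^2\le4\Gamma\mu$, we obtain

$$
0\le Y_j-|Z_j|\le\min\{2\gamma,\ 2\gamma^2/|Z_j|\}. \tag{18}
$$

For $j\le l+k+1$ we have $12j\gamma^2\le\gamma$, so $\gamma_j:=5\gamma+12j\gamma^2\le6\gamma$.

Induction using (16) shows that $|Z_j|\ge2^{-j}-Y_0-12j\gamma^2$. For $j<l$ this is at least $2^{-j-2}$. By (18),

$$
\sum_{j=1}^{l+1}(Y_j-|Z_j|)\le2^{l+3}\gamma^2+4\gamma\le5\gamma.
$$

The maps $t\mapsto|t-2^{-j}|$ are nonexpansive. Applied in turn for $j=1,\dots,l+1$, they send $Y_0$ to $Y_0-2^{-l-1}$. Adding up the errors, we get

$$
|Y_{l+1}-(Y_0-2^{-l-1})|\le\gamma_{l+1}. \tag{19}
$$

Call a subarc a *$j$-sweep* if $Y_j\le\gamma_j$ at one end and $Y_j\ge2^{-j}-\gamma_j$ at the other. By (19), $I$ is an $(l+1)$-sweep.

Let $l+1\le j\le l+k$. By (16), $Z_{j+1}$ has opposite signs at the ends of a $j$-sweep, and at both ends

$$
Y_{j+1}\ge|Z_{j+1}|\ge2^{-j-1}-\gamma_{j+1}\ge2\gamma.
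$$

At a zero of $Z_{j+1}$ between them, (18) gives $Y_{j+1}\le2\gamma\le\gamma_{j+1}$. So each $j$-sweep splits into two $(j+1)$-sweeps.

It follows that $I$ consists of $2^{k-1}$ consecutive $(l+k)$-sweeps, and that the linear function $Z_{l+k+1}$ alternates strictly in sign at their endpoints. The union of two adjacent sweeps cannot be a line segment, so it contains a vertex in its interior. Grouping the sweeps in pairs proves the lemma. □

**Theorem 5.** *Let $\Gamma\ge1$, $n\ge(64\Gamma)^2$ and $\epsilon\ge n2^{-n}$. Let $M=M_1$, let $q$ be given by (15), and let $\rho_p,\rho_d$ satisfy (A1) and (A2). Every polygonal curve in $\mathcal N(\Gamma)$ from $(x^0,s^0,1)$ to an $\epsilon$-solution has at least*

$$
\frac{\sqrt n}{128\,\Gamma}\Big\lfloor\frac12\log_2\frac1{64\epsilon}\Big\rfloor
$$

*segments.*

*Proof.* Let $N=\lfloor\frac12\log_2\frac1{64\epsilon}\rfloor$. We may assume that $N\ge1$. At the start, $Y_0\ge1$. At the end, (17) gives $Y_0^2/4\le\epsilon+\epsilon Y_0/2$, so $Y_0\le4\sqrt\epsilon\le2^{-N-1}$. Moreover, with $k$ as in Lemma 13,

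$$
N+k+1\le\tfrac12\log_2(n/\epsilon)-6\le m.
$$

For $l=1,\dots,N$, take the arc that ends when $Y_0$ first equals $2^{-l-1}$ and begins at the last earlier point with $Y_0=2^{-l}$. These arcs have disjoint interiors. By Lemma 13, each has at least $2^{k-2}>\sqrt n/(128\Gamma)$ interior vertices. □

For this problem, $\rho_p=1$ and $\rho_d=2n$ satisfy (A1) and (A2), and then $L_\epsilon=O(\log(n/\epsilon))$. For fixed $\Gamma$ and $n2^{-n}\le\epsilon\le1/n$, Theorems 2 and 5 therefore give the same order $\sqrt n\log(n/\epsilon)$.

## 6. Concluding Remarks

Table 1 summarizes the results under (A1) and (A2). The last three rows take $\kappa=0$.

**Table 1**

| Matrices | Algorithm 1 succeeds for | Limit |
|---|---|---|
| Nonsingular triangular $P_*(\kappa)$ | $\theta\le1/(48(1+4\kappa)^{11/6}n^{5/6})$ | Can fail for each $\theta\ge125/n^{5/6}$ |
| Symmetric positive definite | $\theta\le1/(20n)$ | Can fail for each $\theta\ge250/n$ |
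| $M_1$ | $\theta\le1/(80\sqrt n)$ | Matching step count in $\mathcal N(\Gamma)$ for $n2^{-n}\le\epsilon\le1/n$ |
| $M_2$ | $\theta\le1/(80\sqrt n)$ | Not determined |

The two test matrices of [7] thus tolerate much larger updates than the general theory provides, but a change of units removes part or all of this advantage.

The exponent $5/6$ concerns fixed updates, and we do not claim that the exponent $11/6$ of $1+4\kappa$ is sharp. Theorem 5 needs an upper bound on the products $x_is_i$, so it does not cover one-sided wide neighborhoods. It would be interesting to know whether adaptive updates can beat the order $\sqrt n$ on Fathi's matrix for every right-hand side.
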